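# Exact Low-Dimensional Embeddings of Generic Relational Walks Must Contain Linear Analogies

Claude

*Autonomous unpublished manuscript*

## Abstract

Word vectors form many parallelograms. Existing theories either restate a parallelogram as a condition on co-occurrence statistics or derive it from a latent structure assumed in advance. We prove an inverse theorem in which low dimension is the cause. We model co-occurrence by a continuous-time random walk along arbitrary equivalence relations between words, with arbitrary word frequencies and one rate per relation. For almost all rates, if an embedding with full-rank context vectors reconstructs the statistics exactly in $d$ dimensions, then related word pairs have at most $d(d+1)/2$ distinct offsets up to sign, however large the vocabulary is. The bound is attained, and it can fail at exceptional rates. Under the same assumptions, word vectors are an invertible affine image of binary feature vectors, which we construct. A weaker, approximate bound tolerates small reconstruction error when the walk is short and context vectors are proportional to word vectors.

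## 1 Introduction

Skip-gram with negative sampling (SGNS; Mikolov et al., 2013) and GloVe (Pennington et al., 2014) are trained to compress a table of co-occurrence statistics. Neither objective mentions analogies. Yet the offset from *man* to *woman* turns out to be close to the offset from *king* to *queen*, and the same happens for many other relations.

Ethayarajh et al. (2019) studied this in embeddings with no reconstruction error. They related the parallelograms to equalities in the co-occurrence shifted pointwise mutual information (csPMI), together with a coplanarity condition. Their analysis leaves open why any corpus should satisfy these conditions. Low dimension alone seems an unlikely reason, since a million points in general position in $\mathbb R^{300}$ contain no parallelogram. Korchinski et al. (2025) do derive analogies, but they assume that words are lists of independent attributes, so the parallelograms are already present in their model.

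In this paper, we derive such attributes from low dimension. In our model, a context word is reached from a target word by a random walk along lexical relations. The relations may overlap, have exceptions and fail to commute, and the word frequencies are arbitrary. Each relation fires at its own rate.

We prove that, for almost all rates, an exact $d$-dimensional embedding with full-rank context vectors has at most $d(d+1)/2$ distinct offsets between related words, up to sign. The bound depends on neither the number of words nor the number of relations. Under the same assumptions, we obtain three consequences:

1. When there are many more than $d^2$ words, almost every related pair takes part in an exact linear analogy.
2. Up to a common shift, each word vector is the sum of the vectors of the word's binary features. These features can be recovered exactly by affine probes, and they determine the least possible dimension.
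3. One equation in the co-occurrence statistics of four words decides whether they form a linear analogy. No coplanarity, self-cooccurrence or word-context condition is needed.

We also prove an approximate version for short walks and aligned context vectors, which allows small reconstruction error and arbitrary rates. Examples show that the main bound is sharp and that "almost all rates" cannot be replaced by "all rates".

## 2 Related Work

**PMI.** The pointwise mutual information of two words is $\operatorname{PMI}(x,y)=\log\frac{p(x,y)}{p(x)p(y)}$. Given enough dimensions, SGNS factorizes the PMI matrix shifted by a constant (Levy and Goldberg, 2014). GloVe fits the same matrix up to row and column biases.

**Criteria for Analogies.** Pennington et al. (2014) proposed that analogies reflect equal ratios of conditional probabilities. Ethayarajh et al. (2019) proved this for exact SGNS factorizations and introduced $\operatorname{csPMI}(x,y)=\operatorname{PMI}(x,y)+\log p(x,y)$. Gittens et al. (2017) and Allen and Hospedales (2019) gave criteria based on paraphrases. These results translate a property of the statistics into a property of the vectors. They do not show that the property must occur.

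**Latent Variable Models.** Arora et al. (2016) and Hashimoto et al. (2016) start from a latent Euclidean geometry, and Jiang et al. (2024) from latent binary concepts. Karkada et al. (2026) and Storan et al. (2026) start from a symmetry group. The closest work to ours is that of Korchinski et al. (2025), who show that independent attributes produce both a low-rank PMI matrix and exact analogies. We prove a converse, in a class of models that contains their noiseless one.

**Linear Readouts.** Quigley (2026) characterizes the embeddings from which a given list of predicates can be read off exactly. In our setting no predicates are given, and their existence is part of the conclusion.

**Mathematical Tools.** We use the factorization of exponential sums, which goes back to Ritt (1927). Lemma 2 includes a single-vector form of the theorem of Motzkin and Taussky (1952) that Hermitian matrices commute when the eigenvalues of their linear combinations are linear. Lemma 3 uses the algebraic independence of logarithms, as in Ostrowski (1946). We prove the forms we need.

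## 3 The Structure of Low-Dimensional Embeddings

### 3.1 Formalizing Relations

**Definition 1.** *A* lexicon *consists of a set $V$ of $n\ge2$ words, a positive probability distribution $p$ on $V$, and $m$ equivalence relations on $V$. Two distinct words form a* related pair *if they are equivalent under some relation. We require that the related pairs connect $V$.*

For example, one relation might pair each noun with its plural and leave all other words in singleton classes. Another might group the cities of each state. For $I\subseteq[m]=\{1,\dots,m\}$, write $\bar I$ for its complement. Write $[x]_I$ for the set of words reachable from $x$ using relations in $I$.

**Definition 2.** *The* relational walk *with rates $\theta\in(0,\infty)^m$ starts at a target word $x\sim p$ and runs for one unit of time. The relations fire independently, relation $i$ at the times of a Poisson process of rate $\theta_i$. When it fires, the current word is redrawn from its class under that relation, with probability proportional to $p$. The final word is the context word $y$, and $p(x,y)$ is the joint law.*

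Let $P_i$ be the operator that replaces a function on $V$ by its $p$-weighted average on each class of relation $i$. It is an orthogonal projection in $L^2(p)$. Put

$$L_I=\sum_{i\in I}\theta_i(\mathrm{Id}-P_i),\qquad L=L_{[m]}.$$

Then $p(y\mid x)=e^{-L}(x,y)$. Each $L_I$ is positive semidefinite, and its kernel consists of the functions that are constant on every $[x]_I$. The entry $e^{-L_I}(x,y)$ is positive if $y\in[x]_I$ and zero otherwise.

For $O\subseteq V$, let $\delta_O=1_O/p(O)$, and let $\delta_x=\delta_{\{x\}}$. We write $M$ for the symmetric PMI matrix and

$$F(x,y)=e^{M(x,y)}=(e^{-L}\delta_x)(y).$$

**Definition 3.** *An* exact embedding *in $\mathbb R^d$ consists of word vectors $\vec x$, context vectors $\vec y_c$ and biases such that*

$$\langle\vec x,\vec y_c\rangle+b_x+b'_y=\operatorname{PMI}(x,y)\qquad\text{for all }x,y.$$

*We require the context vectors to have full rank, meaning that their differences span $\mathbb R^d$. If $b_x$ is constant, as in SGNS, it is enough that the vectors themselves span $\mathbb R^d$.*

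**Definition 4.** *The* offset *of $(x,y)$ is $\vec y-\vec x$. As in Ethayarajh et al. (2019), a* linear analogy *holds over a set of ordered pairs if they all have the same offset.*

**Definition 5.** *A statement holds for* generic rates *if it holds for all $\theta$ outside a closed set of Lebesgue measure zero, which may depend on the lexicon.*

**Offset Theorem.** *Every lexicon has a family of binary features $\chi_{\mathsf a}:V\to\{0,1\}$, independent of the rates, such that distinct words have distinct feature vectors $\chi(x)=(\chi_{\mathsf a}(x))_{\mathsf a}$. For generic rates, the following hold.*

1. *In every exact embedding in $\mathbb R^d$, the related pairs have at most $d(d+1)/2$ distinct offsets up to sign.*
2. *In every exact embedding in $\mathbb R^d$, there are vectors $\vec o$ and $\vec v_{\mathsf a}$ with $\vec x=\vec o+\sum_{\mathsf a}\chi_{\mathsf a}(x)\vec v_{\mathsf a}$ for all $x$. Each $\chi_{\mathsf a}(x)$ is an affine function of $\vec x$, and there are at most $d(d+1)$ features.*
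3. *The least dimension of an exact embedding is the dimension $d^*$ of the affine hull of the feature vectors.*

We prove the theorem in sections 3.2 to 3.5. We first factor each $F(x,y)$ as a function of the length of the walk. The factors of the self-cooccurrence $F(x,x)$ give the features of $x$. We then show that an exact embedding must represent all the features, and we use them to count offsets. Section 3.6 treats reconstruction error.

### 3.2 Co-occurrences as Products of Primes

Let $K_0$ be the field generated over $\mathbb Q$ by the numbers $p(x)$. Fix auxiliary positive rates $\theta^*$ that are algebraically independent over $K_0$. In the algebraic arguments below, $L$ is taken at $\theta^*$, and $F(x,y)$ is the function of $t$ obtained at the rates $t\theta^*$.

Let $K=K_0(\theta^*)$. Let $K'\subset\mathbb R$ be generated over $K$ by the eigenvalues of $L$, and let $\mathcal G$ be the Galois group of $K'/K$. The derivations $\partial_i=\partial/\partial\theta_i^*$ of $K$ extend uniquely to $K'$. Let $\Gamma$ be the additive group generated by the eigenvalues.

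Consider the ring $\mathcal R$ of finite sums $\sum_{\gamma\in\Gamma}a_\gamma e^{-\gamma t}$ with $a_\gamma\in K'$. We call $\gamma$ an *exponent* if $a_\gamma\ne0$. Since $\Gamma$ is free abelian of finite rank, $\mathcal R$ is a Laurent polynomial ring. It therefore has unique factorization, and its units are the single terms. The group $\mathcal G$ acts on $\mathcal R$ by acting on both coefficients and exponents.

Let $\mathcal S$ consist of the $\mathcal G$-invariant elements that have constant term $1$ and whose other exponents are positive. A *prime* is an element of $\mathcal S\setminus\{1\}$ that is not a product of two such elements. The spectral projections $\Pi_\lambda=\prod_{\mu\ne\lambda}(L-\mu)/(\lambda-\mu)$ satisfy $g(\Pi_\lambda)=\Pi_{g\lambda}$ for $g\in\mathcal G$, and $\Pi_0\delta_x=1$. Hence

$$F(x,y)=\sum_\lambda(\Pi_\lambda\delta_x)(y)\,e^{-\lambda t}\in\mathcal S.$$

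**Lemma 1.** *Every element of $\mathcal S$ factors uniquely into primes. Each $H\in\mathcal S$ can be assigned a* support *in $[m]$, depending monotonically on its set of exponents, such that:*

*(a) the support of a product is the union of the supports, and only $1$ has empty support;*

*(b) every exponent $\gamma$ of $H$ satisfies $\sum_i\theta_i^*\partial_i\gamma=\gamma$, and $\partial_i\gamma=0$ for $i$ outside the support;*

*(c) the prime factors of any $F(x,y)$, counted with multiplicity, have pairwise disjoint supports.*

We begin with factorization. For a probability vector $w$ on $\mathcal G$, give the exponent $\gamma$ the weight $\sum_g w_g\,g(\gamma)$. The lowest-weight part of $H\in\mathcal S$ is $1$, because every conjugate of a nonzero exponent is positive. Lowest-weight parts multiply, so the lowest-weight part of any divisor of $H$ is a single term. That term is locally constant in $w$, and hence independent of $w$.

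Dividing by this term normalizes the divisor: its constant term becomes $1$, and all conjugates of its other exponents are positive. Thus $H$ is uniquely a product of normalized irreducibles of $\mathcal R$, and $\mathcal G$ permutes them. The primes are the products over single orbits, which proves unique factorization in $\mathcal S$.

Next fix $i$. Extend the valuation $-\deg_{\theta_i^*}$ from $K$ to $K'$, and let $\mathcal O$ be its valuation ring. Write $L=\theta_i^*Q+L'$, where $Q=\mathrm{Id}-P_i$. Both $Q$ and $L'$ have entries in $\mathcal O$. For an eigenvalue $\lambda$, scale an eigenvector $h$ to have entries in $\mathcal O$, one of them equal to $1$. Since $Q^2=Q$,

$$(\lambda-\theta_i^*)Qh=QL'h,\qquad \lambda P_ih=P_iL'h.$$

As $Qh+P_ih=h$, one of $Qh$ and $P_ih$ has an entry that is a unit of $\mathcal O$. Therefore $\lambda-\theta_i^*\in\mathcal O$ or $\lambda\in\mathcal O$.

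It follows that each $\gamma\in\Gamma$ has a unique integer $\sigma_i(\gamma)$ with $\gamma-\sigma_i(\gamma)\theta_i^*\in\mathcal O$. The map $\sigma_i$ is additive and takes values in $\{0,1\}$ on eigenvalues. Define the *$i$-width* of $H$ as the maximum minus the minimum of $\sigma_i$ over its exponents. Put $i$ in the support of $H$ if this width is positive.

Widths add under multiplication, because $\mathcal R$ is a domain. This gives the first part of (a). It also gives (c), since $F(x,y)$ has $i$-width at most $1$.

If $i$ is outside the support of $H$, then $\sigma_i$ vanishes on its exponents, so all conjugates of an exponent $\gamma$ lie in $\mathcal O$. Also, $\gamma$ is integral over $K_0[\theta^*]$, as the eigenvalues are. The coefficients of its minimal polynomial over $K$ therefore lie in $K_0[\theta^*]\cap\mathcal O$, so they do not involve $\theta_i^*$. Differentiating this polynomial gives $\partial_i\gamma=0$.

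Finally, apply $\sum_i\theta_i^*\partial_i$ to $Lh=\lambda h$ and take the $L^2(p)$ inner product with $h$. This gives $\sum_i\theta_i^*\partial_i\lambda=\lambda$, and (b) follows by additivity. By (b), an element with empty support has no nonzero exponent, which completes (a). ∎

### 3.3 Words as Bundles of Features

By Lemma 1, the prime factors of $F(x,x)$ have disjoint supports. We complete these supports to a partition of $[m]$ by adding singletons, and call its parts the *blocks* of $x$. Different words can have different blocks. For any rates, define

$$F^I(x,\cdot)=e^{-L_I}\delta_{[x]_{\bar I}}.$$

This function involves only the rates in $I$, and it depends on $x$ only through $[x]_{\bar I}$.

**Lemma 2.** *Let $I$ be a union of blocks of $x$, and let $J=\bar I$. Let $G$ be the product of the prime factors of $F(x,x)$ supported in $I$. Below, $B$ ranges over the blocks of $x$.*

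*(a) For all rates, $F^I(x,\cdot)$ is constant on every set $[y]_J$, and*

$$F(x,\cdot)=F^I(x,\cdot)F^J(x,\cdot),\qquad F^I(x,\cdot)=\prod_{B\subseteq I}F^B(x,\cdot).$$

*(b) We have $[x]_I\cap[x]_J=\{x\}$, $\;p([x]_I)\,p([x]_J)=p(x)$, and $[x]_J=\bigcap_{B\subseteq I}[x]_{\bar B}$.*

*(c) At the rates $t\theta^*$, each $F^I(x,y)$ lies in $\mathcal S$, and its exponents are among those of $G$. It equals $G$ if $y\in[x]_J$.*

In other words, a factorization of one diagonal entry forces a factorization of its entire row.

Write $F(x,x)=GH$, with $G=\sum_\alpha g_\alpha e^{-\alpha t}$ and $H=\sum_\beta h_\beta e^{-\beta t}$, summing over exponents. Let $\partial=\sum_{i\in I}\theta_i^*\partial_i$. Lemma 1 gives $\partial\alpha=\alpha$ and $\partial\beta=0$, so the sums $\alpha+\beta$ are all distinct. The coefficient of $e^{-\lambda t}$ in $F(x,x)$ is $\|\Pi_\lambda\delta_x\|^2$. Setting $v_{\alpha\beta}=\Pi_{\alpha+\beta}\delta_x$, we obtain

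$$\delta_x=\sum_{\alpha,\beta}v_{\alpha\beta},\qquad v_{\alpha\beta}(x)=g_\alpha h_\beta.$$

We claim that each $v_{\alpha\beta}$ is a joint eigenvector of $L_I$ and $L_J$. Expand

$$\prod_{\alpha,\beta}\bigl(s(L_I-\alpha)+(L_J-\beta)\bigr)\,\delta_x=\sum_k s^kT_k.\tag{1}$$

This vanishes at $s=1$. The derivation $\partial$ fixes the entries of $L_I-\alpha$ and kills those of $L_J-\beta$ and $\delta_x$, so $\partial T_k=kT_k$. Eigenvectors of $\partial$ with different eigenvalues cannot sum to zero. Hence every $T_k$ is zero, and (1) vanishes for all $s$.

For all but finitely many real $s$, the numbers $s\alpha+\beta$ are distinct. By (1), the vector

$$v_{\alpha\beta}(s)=\prod_{(\alpha',\beta')\ne(\alpha,\beta)}\frac{sL_I+L_J-s\alpha'-\beta'}{s(\alpha-\alpha')+\beta-\beta'}\;\delta_x$$

is then the orthogonal projection of $\delta_x$ onto $\ker(sL_I+L_J-s\alpha-\beta)$. Its norm is at most $\|\delta_x\|$. Its entries are rational in $s$, have only real poles, and are bounded on the real line, so they are constant. Thus $v_{\alpha\beta}(s)=v_{\alpha\beta}(1)=v_{\alpha\beta}$, which gives

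$$L_Iv_{\alpha\beta}=\alpha v_{\alpha\beta},\qquad L_Jv_{\alpha\beta}=\beta v_{\alpha\beta}.\tag{2}$$

By (2), the $(x,x)$ entry of $e^{-sL_I}e^{-tL_J}$ is $p(x)G(s)H(t)$. Since $p(x)G(0)H(0)=1$, it follows that

$$\sum_z e^{-L_I}(x,z)\,e^{-L_J}(z,x)=e^{-L_I}(x,x)\,e^{-L_J}(x,x).$$

Every $z\in[x]_I\cap[x]_J$ contributes a positive term on the left. This intersection is therefore $\{x\}$.

Now $\delta_{[x]_J}=\lim_{t\to\infty}e^{-tL_J}\delta_x=\sum_\alpha v_{\alpha0}$. At the rates $t\theta^*$, we thus have

$$f_t:=F^I(x,\cdot)=\sum_\alpha e^{-\alpha t}v_{\alpha0},\qquad \tilde f_t:=F^J(x,\cdot)=\sum_\beta e^{-\beta t}v_{0\beta}.$$

Since $L_Jf_t=0$, the function $f_t$ is constant on every $[y]_J$. Its value at $x$ is $G$. It also equals $e^{-tL}\delta_{[x]_J}$, which is an average of rows of $F$ with weights in $K_0$, so its entries lie in $\mathcal S$. This proves (c).

Likewise, $\tilde f_t$ is constant on every $[y]_I$. A factor that is constant on the classes of relation $i$ can be pulled out of $P_i$. Therefore

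$$L(f_t\tilde f_t)=\tilde f_t\,L_If_t+f_t\,L_J\tilde f_t=-\tfrac{d}{dt}(f_t\tilde f_t).$$

The initial value $f_0\tilde f_0$ is supported on $\{x\}$, so $f_t\tilde f_t$ is a constant multiple of $e^{-tL}\delta_x$. Both tend to $1$ as $t\to\infty$, so they are equal.

We have proved the constancy claim and the first identity of (a) along the ray $t\theta^*$. Both are equalities between entire functions of $\theta$ whose homogeneous Taylor components are polynomials over $K_0$. These components agree at $\theta^*$. By algebraic independence, they agree identically, so both statements hold for all rates.

For the second identity, consider the ratio $F/(F^J\prod_{B\subseteq I}F^B)$ at a fixed entry $(x,y)$. The first identity, applied to $I$ and to each $B$, shows that the denominator is positive and that the ratio depends on none of the rates. By (c), the ratio tends to $1$ along $t\theta^*$, so it equals $1$. Letting the rates tend to zero in (a) gives the rest of (b). ∎

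**Definition 6.** *A word $x$* has the feature *$\mathsf a=(B_{\mathsf a},O_{\mathsf a})$ if $B_{\mathsf a}$ is the support of a prime factor of $F(x,x)$ and $O_{\mathsf a}=[x]_{\bar B_{\mathsf a}}$. Let $\chi_{\mathsf a}$ be the indicator of the words that have $\mathsf a$. Put $F^{\mathsf a}=e^{-L_{B_{\mathsf a}}}\delta_{O_{\mathsf a}}$, and let $G_{\mathsf a}$ be the prime that is the value of $F^{\mathsf a}$ on $O_{\mathsf a}$ at the rates $t\theta^*$.*

By Lemma 2(c), a block $B$ of $x$ is one of the added singletons exactly when $[x]_{\bar B}=V$. In that case $F^B(x,\cdot)=1$ for all rates. Lemma 2(b) then shows that $\{x\}$ is the intersection of the sets $O_{\mathsf a}$ over the features of $x$, so features distinguish words. Lemma 2(a) gives, for all rates,

$$\operatorname{PMI}(x,y)=\sum_{\mathsf a}\chi_{\mathsf a}(x)\log F^{\mathsf a}(y).\tag{3}$$

### 3.4 Features in the PMI Matrix

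Equation (3) bounds the rank of the PMI matrix from above. We now show that, generically, no further compression is possible. Let $Z\subset\mathbb R^V$ be the space of vectors whose entries sum to zero. Let $Z_0\subseteq Z$ consist of those with $u\cdot\chi_{\mathsf a}=0$ for every feature $\mathsf a$.

**Lemma 3.** *For generic rates, the bilinear form $u^{T}Mv$ on $Z$ has kernel exactly $Z_0$. For each fixed $u\in Z\setminus Z_0$, we also have $u^TMu\ne0$ for generic rates.*

By (3), $Mu=0$ for all $u\in Z_0$ and all rates. For the converse, let $A_G$ be the symmetric $0/1$ matrix that records which entries of $F$ are divisible by the prime $G$. No prime divides an entry twice, by Lemma 1. Hence, at the rates $t\theta^*$ with $t$ large,

$$M=\sum_G A_G\log G(t).\tag{4}$$

We first find a linear combination of the $A_G$ that is positive definite on $Z/Z_0$. Let $G$ be the prime of some feature, and let $B$ be its support. Since $F(x,y)$ is the product of $F^{\mathsf a}(y)$ over the features of $x$,

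$$A_G(x,y)=\sum_{\mathsf a:\,B_{\mathsf a}\supseteq B}\chi_{\mathsf a}(x)\,\mathbf 1\bigl[G\text{ divides }F^{\mathsf a}(y)\bigr].\tag{5}$$

Suppose that $B_{\mathsf a}=B$ and $G$ divides $F^{\mathsf a}(y)$. Supports of prime factors are disjoint and nonempty, so $F^{\mathsf a}(y)=G$. Now $G(0)\ne0$, because $G$ divides a diagonal entry of $F$. The value of $F^{\mathsf a}(y)$ at $t=0$ is $\delta_{O_{\mathsf a}}(y)$, so $y\in O_{\mathsf a}$. Thus, when $B_{\mathsf a}=B$, the condition in (5) holds exactly when $y\in O_{\mathsf a}$ and $G_{\mathsf a}=G$.

For $0\le k\le m$, let $Z_k$ consist of the $u\in Z$ with $u\cdot\chi_{\mathsf a}=0$ whenever $|B_{\mathsf a}|>k$. Then $Z_0\subseteq\dots\subseteq Z_m=Z$. For $k=|B|$ and $u\in Z_k$, equation (5) gives

$$u^TA_G=\sum_{\mathsf a:\,G_{\mathsf a}=G}(u\cdot\chi_{\mathsf a})\,1_{O_{\mathsf a}}^T.\tag{6}$$

The sets $O_{\mathsf a}$ in this sum are disjoint. Evaluating (6) at a word $x$ that has $\mathsf a$ therefore gives $u\cdot\chi_{\mathsf a}$. On the other hand, row $x$ of $A_G$ is $1_{O_{\mathsf a}}^T$ by (5), and $A_G$ is symmetric. So $u\cdot1_{O_{\mathsf a}}=u\cdot\chi_{\mathsf a}$, and

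$$u^TA_Gu=\sum_{\mathsf a:\,G_{\mathsf a}=G}(u\cdot\chi_{\mathsf a})^2\qquad(u\in Z_k).\tag{7}$$

Let $S_k$ be the sum of the $A_G$ over the distinct feature primes whose support has size $k$. By (6), it annihilates $Z_{k-1}$. By (7), it is positive definite on $Z_k/Z_{k-1}$.

Suppose that a combination $T$ of the $A_G$ is positive semidefinite on $Z$ with kernel $Z_k$. Both $T$ and $S_k$ define forms on $Z/Z_{k-1}$, and $S_k$ is positive at every nonzero vector where $T$ vanishes. By compactness of the unit sphere, $T+\varepsilon S_k$ is positive definite on $Z/Z_{k-1}$ for small $\varepsilon>0$. Descending from $k=m$ and $T=0$ gives the combination we wanted.

Next we show that the functions $\log G(t)$ in (4) are algebraically independent over $\mathbb C$. For $z\in\mathbb C$, consider the vector $(\operatorname{ord}_zG)_G$ of orders of vanishing. Suppose that a nonzero integer vector $(n_G)$ were orthogonal to all these vectors. Each $G$ is entire of order at most one, so Hadamard's factorization theorem would give $\prod_GG^{n_G}=e^{a+bt}$. The left side tends to $1$ as $t\to+\infty$, so the product would be identically $1$. This contradicts unique factorization. The order vectors therefore generate a lattice of full rank.

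Analytic continuation around the zeros adds $2\pi\sqrt{-1}$ times any vector of this lattice to $(\log G(t))_G$. A polynomial relation among the logarithms would survive this continuation. It would then vanish on a translate of a full-rank lattice, and so be the zero polynomial.

Finally, let the columns of $U$ be a basis of a complement of $Z_0$ in $Z$. The positive definite combination shows that $\det\bigl(U^T(\sum_Gs_GA_G)U\bigr)$ is a nonzero polynomial in the $s_G$. The same holds for $u^T(\sum_Gs_GA_G)u$ when $u\in Z\setminus Z_0$. By (4) and algebraic independence, $\det(U^TMU)$ and $u^TMu$ do not vanish identically in the rates. They are real analytic on $(0,\infty)^m$, so their zero sets are closed and have measure zero. ∎

### 3.5 Proof of the Offset Theorem

Take an exact embedding and $u\in Z$. If $Mu=0$, then $\langle\sum_xu_x\vec x,\vec y_c\rangle=-\sum_xu_xb_x$ for every $y$, and full rank gives $\sum_xu_x\vec x=0$. Conversely, if $\sum_xu_x\vec x=0$, then $u^TMv=0$ for all $v\in Z$. For generic rates, Lemma 3 therefore gives

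$$\sum_xu_x\vec x=0\iff u\in Z_0\qquad(u\in Z).\tag{8}$$

So the word vectors and the feature vectors have the same affine dependencies, and each family is an affine image of the other. This proves part 2, except for the number of features. It also shows that $d\ge d^*$. The doubly centered PMI matrix has rank $\dim(Z/Z_0)=d^*$, and a rank factorization of it gives an exact embedding. This proves part 3.

It remains to count offsets. Let $(x,y)$ be a related pair, and fix a relation $i$ that relates them. Let $B$ and $C$ be the blocks of $x$ and $y$, respectively, that contain $i$. Since $y\in[x]_B$ and $y\ne x$, Lemma 2(b) gives $y\notin[x]_{\bar B}$. Hence $\mathsf a=(B,[x]_{\bar B})$ is a feature of $x$, with $y\notin O_{\mathsf a}$. Similarly, $\mathsf b=(C,[y]_{\bar C})$ is a feature of $y$, with $x\notin O_{\mathsf b}$.

We call $\mathsf a$ and $\mathsf b$ the *leading features* of the pair, and $I=B\cup C$ its *scope*. No word has both leading features, because they are distinct and their blocks overlap. We will use the following fact, along with its version with $x$ and $y$ exchanged.

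$(*)$ *Every block $D\ne B$ of $x$ is either contained in $C$, or is a block of $y$ disjoint from $I$. In the second case, any feature of $x$ with block $D$ is shared by $y$.*

To see this, note that $y\in[x]_{\bar D}$, since $i\notin D$. If $D$ is the support of a prime factor of $F(x,x)$, then by Lemma 2 this prime divides $F(x,y)=F(y,x)$. Factoring $F(y,x)$ over the blocks of $y$ shows that $D$ lies in some block $D'$ of $y$. The same is trivially true if $D$ is a singleton.

If $D'\ne C$, the symmetric argument puts $D'$ inside a block of $x$. Then $D'=D$, and this block is disjoint from both $B$ and $C$. As $[x]_{\bar D}=[y]_{\bar D}$, any corresponding feature is shared. This proves $(*)$.

By $(*)$, the scope $I$ is a union of blocks of both words. Since $[x]_I=[y]_I$, Lemma 2(a) gives

$$M(y,\cdot)-M(x,\cdot)=\log F^I(y,\cdot)-\log F^I(x,\cdot).$$

Equal differences of rows of $M$ give equal offsets, by the first paragraph of this section. The offset of $(x,y)$ is therefore determined by $I$, $[x]_{\bar I}$ and $[y]_{\bar I}$.

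**Lemma 4.** *Let $(x,y)$ have leading features $\mathsf a,\mathsf b$ and scope $I$. Let $(x',y')$ be a related pair whose scope $I'$ satisfies $|I'|\le|I|$. If $x'$ has $\mathsf a$ and $y'$ has $\mathsf b$, then these are also the leading features of $(x',y')$, and the two pairs have the same offset.*

Neither feature is shared by $x'$ and $y'$, so $(*)$ gives $B,C\subseteq I'$. Hence $I'=I$.

Let $i'\in I$ be the relation fixed for $(x',y')$, and suppose that $i'\notin B$. Then $i'\in C$, so $\mathsf b$ is the leading feature of $y'$, and $(*)$ forces $B\subseteq C$. But then

$$y\in O_{\mathsf b}=[y']_{\bar C}\subseteq[y']_{\bar B}=[x']_{\bar B}=O_{\mathsf a},$$

which is false. So $i'\in B$, and symmetrically $i'\in C$. The leading features thus agree.

Now let $D=I\setminus B$. It is a subset of $C$ and a union of blocks of both $x$ and $x'$. Since $i,i'\notin D$ and $[y]_{\bar C}=[y']_{\bar C}$,

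$$[x]_{\bar D}=[y]_{\bar D}=[y']_{\bar D}=[x']_{\bar D}.$$

Lemma 2(b) gives $[x]_{\bar I}=O_{\mathsf a}\cap[x]_{\bar D}=[x']_{\bar I}$. Symmetrically, $[y]_{\bar I}=[y']_{\bar I}$, so the offsets agree. ∎

To finish the theorem, list the distinct unordered pairs of leading features as $\{\mathsf a_k,\mathsf b_k\}$ for $k=1,\dots,N$, in nondecreasing order of scope size. By Lemma 4, all related pairs with the $k$th leading features have the same offset $\vec r_k$, up to sign.

By (8), there are linear functionals $\ell_{\mathsf a}$ on $\mathbb R^d$ with $\ell_{\mathsf a}(\vec y-\vec x)=\chi_{\mathsf a}(y)-\chi_{\mathsf a}(x)$. Define the quadratic forms $q_k=\ell_{\mathsf a_k}\ell_{\mathsf b_k}$. Then $q_k(\vec r_k)=-1$.

Suppose that $q_k(\vec r_j)\ne0$ for some $j<k$, and take a related pair with the $j$th leading features. Exactly one of its words has $\mathsf a_k$, and exactly one has $\mathsf b_k$. These are different words, since no word has both. Lemma 4 then says that its leading features are $\mathsf a_k$ and $\mathsf b_k$, a contradiction.

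The matrix $(q_k(\vec r_j))$ is thus triangular with nonzero diagonal, so the $q_k$ are linearly independent. The space of quadratic forms on $\mathbb R^d$ has dimension $d(d+1)/2$. Hence $N\le d(d+1)/2$, which proves part 1.

Lastly, if $x$ has the feature $(B,O)$, then $p([x]_B)=p(x)/p(O)>p(x)$. Some relation in $B$ therefore relates $x$ to another word. We may run the count above over all related pairs with all choices of their relation, and every feature is then a leading feature. So there are at most $2N\le d(d+1)$ features. ∎

### 3.6 Robustness to Noise

The Offset Theorem needs exact reconstruction and generic rates. For short walks, both can be relaxed if context vectors are a common positive multiple of word vectors, as in Ethayarajh et al. (2019). We absorb that multiple into the vectors.

**Proposition 1.** *Fix a lexicon, any rates $\theta$ and a dimension $d$. Let $R=\binom{d+2}{3}$ and $0<\eta\le1/(200\sqrt R)$. For all sufficiently small $t>0$, the following holds at the rates $t\theta$. Suppose that vectors in $\mathbb R^d$ and biases satisfy*

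$$\bigl|\langle\vec x,\vec y\rangle+b_x+b'_y-\operatorname{PMI}(x,y)\bigr|\le\eta\log(1/t)\qquad\text{for all }x,y.$$

*Then there are at most $2R$ vectors such that the offset of every related pair has absolute cosine at least $1-10\eta$ with one of them.*

The proof combines the integrality of edge inner products in graph metrics (Graham and Winkler, 1985; Terwilliger and Deza, 1987) with a polynomial rank bound (Delsarte et al., 1977; Alon, 2009).

Let $\operatorname{dist}$ be the distance in the graph of related pairs. The leading Taylor term of $e^{-tL}(x,y)$ is a positive multiple of $t^{\operatorname{dist}(x,y)}$. Hence $\operatorname{PMI}(x,y)=-\operatorname{dist}(x,y)\log(1/t)+O(1)$. Divide all vectors by $\sqrt{2\log(1/t)}$. The biases cancel in squared distances, so $\|\vec x-\vec y\|^2$ is within $3\eta$ of $\operatorname{dist}(x,y)$ for small $t$.

For two related pairs, the inner product $\langle\vec y-\vec x,\vec y\,'-\vec x\,'\rangle$ is then within $6\eta$ of

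$$\nu=\tfrac12\bigl[\operatorname{dist}(y,x')+\operatorname{dist}(x,y')-\operatorname{dist}(x,x')-\operatorname{dist}(y,y')\bigr]\in\{0,\pm\tfrac12,\pm1\}.$$

The cosine of the two offsets is within $9\eta/(1-3\eta)\le10\eta$ of $\nu$. Choose a maximal family of related pairs with $|\nu|<1$ between any two. Every related pair has $|\nu|=1$ with some member, so it suffices to bound the size $N$ of the family.

Apply $s\mapsto(4s^3-s)/3$ entrywise to the family's cosine matrix, and call the result $T$. Its diagonal entries are $1$. Its other entries have magnitude at most $10\eta$, since the polynomial vanishes at $0$ and $\pm\frac12$ and has derivative bounded by $1$ in magnitude on $[-0.55,0.55]$. On the unit sphere, each column is given by a homogeneous cubic, so $\operatorname{rank}T\le R$. Therefore

$$N^2=(\operatorname{tr}T)^2\le R\|T\|_F^2\le R(N+100\eta^2N^2)\le RN+N^2/400,$$

and $N\le2R$. ∎

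## 4 Analogies as a Consequence of Compression

### 4.1 Counting Analogies

**Corollary 1.** *Consider an exact embedding in $\mathbb R^d$ at generic rates. Let $E\ge n-1$ be the number of unordered related pairs, and let $N=d(d+1)/2$. All but at most $N$ related pairs form a linear analogy with another related pair, and there are at least $E(E-N)/(2N)$ such analogies. They hold in every exact embedding of the lexicon, at every choice of rates.*

By the Offset Theorem, the pairs fall into at most $N$ classes with equal offsets up to sign. At most $N$ pairs are alone in their class, and the count of analogies follows from the convexity of $\binom{s}{2}$. By (8), each analogy corresponds to a vector in $Z_0$. By (3), this vector annihilates the PMI matrix at all rates. ∎

For example, if $n=400{,}000$ and $d=300$, more than 88% of the related pairs must have an exact partner. Changing how often each relation is used cannot destroy these analogies.

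### 4.2 Recognizing an Analogy

Define $\Delta(x,y)=\log[p(x\mid x)\,p(y\mid y)]-\operatorname{csPMI}(x,y)$.

**Corollary 2.** *In an exact embedding at generic rates, any four words satisfy $\vec y_1-\vec x_1=\vec y_2-\vec x_2$ if and only if*

$$\Delta(x_1,y_1)+\Delta(x_2,y_2)+\Delta(x_1,x_2)+\Delta(y_1,y_2)=\Delta(x_1,y_2)+\Delta(x_2,y_1).$$

We have $\Delta(x,y)=M(x,x)+M(y,y)-2M(x,y)$. The left side minus the right side is therefore $u^TMu$, where $u=1_{x_1}-1_{y_1}-1_{x_2}+1_{y_2}$. There are finitely many such $u$. By Lemma 3, for generic rates each $u^TMu$ vanishes exactly when $u\in Z_0$. The claim follows from (8). ∎

This is Euler's criterion for a quadrilateral to be a parallelogram, with $\Delta$ in place of squared length. Ethayarajh et al. (2019) use word-context alignment to identify $\Delta$ with a multiple of the squared distance. In our model, the criterion holds without that alignment.

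### 4.3 Are Attributes Independent?

Ethayarajh et al. (2019) also assume that $p(x\mid x)$ is the same for all the words in an analogy. When this assumption is extended to the whole vocabulary, it forces a model with independent attributes.

**Corollary 3.** *For generic rates, suppose that $p(x\mid x)$ is the same for every word. Then $p$ is uniform, and there is a bijection $V\cong V_1\times\dots\times V_k$ under which each relation changes at most one fixed coordinate and*

$$\operatorname{PMI}(x,y)=\sum_{j=1}^kM_j(x_j,y_j).$$

*The least dimension of an exact embedding is $\sum_j(|V_j|-1)$.*

The functions $p(x\mid x)-p(y\mid y)$ are analytic in the rates. We exclude the zero sets of those that are not identically zero, so that the hypothesis holds at all rates. Letting $t\to\infty$ along $t\theta^*$ shows that $p$ is uniform. All the $F(x,x)$ are then equal, and all words have the same blocks $B_1,\dots,B_k$.

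Put $x_j=[x]_{\bar B_j}$, and let $V_j$ be the set of its values. These coordinates determine $x$, by Lemma 2(b). Relations in $B_j$ change only $x_j$. Since $F^{B_j}(x,y)>0$ for all $x$ and $y$, every $[y]_{B_j}$ meets every $[x]_{\bar B_j}$. Each coordinate can therefore be changed freely, which gives the bijection.

Lemma 2(a) gives the formula for the PMI. The features are the indicators of the values of the nonconstant coordinates, so part 3 of the theorem gives the dimension. ∎

## 5 Examples

**Independent Attributes.** Let $V=\{0,1\}^k$, let $p$ be a product distribution, and let relation $i$ pair the words that differ only in coordinate $i$. Then $F$ is a Kronecker product of $2\times2$ matrices, as in Korchinski et al. (2025). There is an exact embedding in $\mathbb R^k$, and its $k2^{k-1}$ related pairs have $k$ offsets up to sign.

**Irregular Words.** In the previous example, split one word into two that share its probability and lie in the same class of every relation. Each $P_i$ annihilates the mean-zero function supported on these two words. The PMI matrix is thus inherited from the cube except in one $2\times2$ block, so $d^*\le k+2$. For $k=4$, we get 17 words in at most 6 dimensions, and 17 is prime. Low dimension therefore does not force a global product, which is why blocks must be allowed to vary from word to word.

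**Sharpness.** Take $d+1$ words and one relation with a single class. Each word has its own feature, so $d^*=d$ and the word vectors form a simplex. Its $d(d+1)/2$ edges have distinct offsets up to sign.

**Exceptional Rates.** Consider the graph of Shrikhande (1959), with vertex set $\mathbb Z_4^2$ and steps $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$. Make each edge a relation, with uniform frequencies and equal rates. The graph is strongly regular with the same parameters as the Cartesian product of two copies of $K_4$. Its transition probabilities are therefore the same function of distance as in that product, so the PMI is affine in the distance.

On $Z$, the PMI form is then a positive multiple of $A+2\,\mathrm{Id}$, where $A$ is the adjacency matrix. This form has rank 6. With $\omega=\sqrt{-1}$, an exact embedding has the word vectors $(s,t)\mapsto(\omega^s,\omega^t,\omega^{s-t})\in\mathbb C^3\cong\mathbb R^6$. Each of the three steps gives 8 offsets up to sign. The total is 24, which exceeds $6\cdot7/2=21$, so genericity cannot be dropped.

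## 6 Conclusion

We showed that, for relational walks with generic rates, exact reconstruction in $d$ dimensions with full-rank context vectors leaves room for only $d(d+1)/2$ offsets between related words, up to sign. Under these assumptions, a large vocabulary must contain many linear analogies, its word vectors decompose into binary features, and one csPMI equation recognizes each analogy.

The model is an idealization, and we report no experiments. It describes contexts at a single lag, and our result with reconstruction error covers only short walks and aligned vectors. Trained embeddings are not exact: Quigley (2026), for instance, finds no exact affine readout of annotated predicates from pretrained vectors. Whether a comparable bound holds for multi-lag windows at realistic levels of error remains open.
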